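# Large deviations of multi-relational graphs at finite size: beyond the square-root window

Claude

*Autonomous unpublished manuscript*

**Abstract**

The large deviation principle for multi-relational graphs expresses the limiting probability of a system of constraints through an entropy problem over graphons. On $n$ vertices, the constraints must be relaxed by some amount, the *window*, before the entropy problem gives an upper bound. For arbitrary constraints, the best window previously available has order $n^{-1/2}$. We prove that $n^{-2/3}$ always suffices, up to logarithmic factors, with an error of only $O(\log^2 n)$ in the exponent. The constraints may be extremal, and nothing is assumed about the entropy maximizers. We also show that the window cannot be $o(n^{-3/4})$. As applications we obtain a maximum entropy principle with explicit rates, and bounds for Markov logic networks with arbitrary weights.

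**Keywords** Multi-relational graph · Graphon · Large deviation principle · Maximum entropy · Markov logic network

## 1 Introduction

Statistical relational models describe a network through the frequencies with which a few logical formulas hold in it. For large networks, one hopes to replace the count of possible worlds with given frequencies by an optimization problem over graphons. Alvarado, Wang and Ramon (2022) justified this for several symmetric relations by extending the large deviation principle of Chatterjee and Varadhan (2011). They deduced that typical constrained graphs approach graphons of maximum entropy.

These are limit statements, while data are finite. At finite size one asks for an inequality

$$\mathbb P(\text{the statistics lie in }\Gamma)\le\exp\Big(-\tbinom n2\inf I(W)+\text{error}\Big),$$

where $I$ is the rate function and $W$ ranges over graphons whose statistics are within a window $\delta$ of $\Gamma$. The window is the precision at which the limit theory can be trusted. To our knowledge, the smallest window available without assumptions on $\Gamma$ is $\delta=O(n^{-1/2})$, from the work of Augeri (2021). This is also the cut distance between a random graph and its mean.

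Our main result is that $\delta=n^{-2/3}(\log n)^{O(1)}$ suffices for every $\Gamma$, with error $O(\log^2n)$. To our knowledge this is new even for one relation. We also show that the exponent $2/3$ cannot be raised above $3/4$. We do not determine the optimal exponent.

The proof first approximates a set of graphs by an average of graphons taken at many scales. This average can miss the statistics by $n^{-1/2}$, and the leading error comes from correlations within triples of vertices. When the error is large, the average has entropy to spare. We spend that entropy on a few vertices of weight at most $n^{-1/3}$ whose presence reproduces the missing correlations.

Section 2 fixes notation and Sect. 3 states the results. Section 4 contains the longer proofs. Section 5 treats Markov logic networks, Sect. 6 discusses earlier work, and Sect. 7 concludes. Standard facts are collected in the appendix.

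## 2 Background

### 2.1 Basic notation

Fix integers $r\ge1$ and $v\ge3$, and a law $\mu$ with full support on the set of *colours* $A=\{0,1\}^r$. Put $q=2^r$ and $N=\binom n2$. Constants $C$ depend only on $r,v,\mu$ and may change from line to line. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le C(\log n)^Cb$.

The $\ell^1$ norm of a vector or tensor is $|\cdot|$, and $\operatorname{avg}$ is a uniform average over $[n]$. Relative entropy is $\mathrm{KL}$, and $\operatorname{Hel}(p',p)=\sum_a(\sqrt{p'(a)}-\sqrt{p(a)})^2$.

### 2.2 Multi-relational graphs and graphons

An $r$-relational graph on $[n]$ assigns a colour to each pair of vertices. Let $\Omega_n$ be the set of these graphs. Under $\mathbb P$ the colours are independent with law $\mu$. The model of Alvarado et al. (2022) is the case $\mu=\mathrm{Bernoulli}(p)^{\otimes r}$.

**Definition 1** A *kernel* on a probability space $\mathcal X$ is a bounded symmetric measurable map $D:\mathcal X^2\to\mathbb R^A$. A *graphon* is a kernel whose values are probability vectors. Its *rate* is

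$$I(W)=\iint \mathrm{KL}(W(x,y)\,\|\,\mu)\,dx\,dy .$$

We write $\|D\|_p$ for the $L^p$ norm of $|D|$, and $\|D\|_{\rm op}$ for the largest operator norm on $L^2(\mathcal X)$ of a coordinate of $D$. The cut distance $\delta_\square(W,W')$ is the infimum, over couplings of the two spaces, of the sum of the cut norms of the coordinates of $W-W'$. A graphon on a finite space can be drawn as a stepfunction on $[0,1]$.

We regard a product law $m=\bigotimes m_{xy}$ on $\Omega_n$ as a graphon on $[n]$, with $m_{xx}=\mu$. A graph is the case of point masses. The *mean* of a law $\nu$ on $\Omega_n$ is the product $m$ of its one-pair marginals. Its *total correlation* is $\mathrm{TC}(\nu)=\mathrm{KL}(\nu\|m)\le N\log q$. For every product law $\pi$,

$$\mathrm{KL}(\nu\|\pi)=\mathrm{TC}(\nu)+\mathrm{KL}(m\|\pi),\qquad\text{and}\qquad N\,I(m)\le \mathrm{KL}(m\|\mathbb P).\tag{1}$$

### 2.3 Counting with kernels

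**Definition 2** Let $K$ be the set of pairs in $[v]$, and let $d=q^{|K|}$. The *statistics* of a graphon are

$$\tau(W)=\int\bigotimes_{kl\in K}W(x_k,x_l)\,dx_1\cdots dx_v\in\mathbb R^d .$$

For $F\subseteq K$, let $\tau_F(D;U)$ be the same integral with $D$ on the pairs of $F$ and $U$ on the other pairs.

Thus $\tau(U+D)=\sum_F\tau_F(D;U)$. The density of any signed or quantum multi-relational graph on at most $v$ vertices is a linear function of $\tau$. For finite graphs, conventions about repeated vertices change it by $O(1/n)$.

**Remark 1** Alvarado et al. (2022) record only the $r$ marginals of $W(x,y)$. We keep the joint law so that a pattern may put several relations on one pair. For patterns that do not, replacing $W$ by the product of its marginals preserves the densities. In their model it does not increase $I$.

**Lemma 1** *Consider a tensor product of kernels bounded by $2$, at most one on each pair of $K$. Fix a set of roots in $[v]$ and integrate out the other variables. If a factor $D$ lies on a pair with a non-root endpoint, the result has $L^2$ norm at most $C\|D\|_{\rm op}$.*

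*Proof* Let the pair be $kl$, with $l$ not a root. Fix a coordinate of the tensor and all variables except $x_k,x_l$. Integrating over $x_l$ applies a coordinate of $D$ to a bounded function, and the remaining factors are bounded. This gives the bound in $L^2(dx_k)$. Jensen's inequality handles the other integrations. □

## 3 Large deviations and maximum entropy at finite size

Throughout, $n\ge3$. The following is our main result.

**Theorem 1** (Upper bound) *For every nonempty $\mathcal G\subseteq\Omega_n$ there are a graph $G\in\mathcal G$ and a graphon $W$ such that*

$$\mathbb P(\mathcal G)\le\exp\big(-N\,I(W)+C\log^2n\big)$$

*and*

$$|\tau(W)-\tau(G)|\le\delta_n:=Cn^{-2/3}(\log n)^C,\qquad \delta_\square(W,G)\le Cn^{-1/6}(\log n)^C.\tag{2}$$

The companion lower bound is easier.

**Theorem 2** (Lower bound) *For every graphon $W$,*

$$\mathbb P\big(|\tau(G)-\tau(W)|\le C/n\big)\ge\exp\big(-N\,I(W)-Cn\big).$$

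For $\Gamma\subseteq\mathbb R^d$ put $I(\Gamma)=\inf\{I(W):\tau(W)\in\Gamma\}$. Let $\Gamma^{+\epsilon}$ be the closed $\epsilon$-neighbourhood of $\Gamma$, and let $\Gamma^{-\epsilon}$ be the set of points whose closed $\epsilon$-ball lies in $\Gamma$. The two theorems give, for **every** $\Gamma$,

$$-N\,I(\Gamma^{-C/n})-Cn\ \le\ \log\mathbb P(\tau(G)\in\Gamma)\ \le\ -N\,I(\Gamma^{+\delta_n})+C\log^2n .$$

By Remark 1, compactness and lower semicontinuity, the cut-distance bound in (2) also gives the upper bound in Theorem 5 of Alvarado et al. (2022) as $n\to\infty$.

The window of the upper bound cannot be as small as that of the lower bound.

**Theorem 3** *Let $r=1$, $v=3$, and let $\mu$ be uniform. There is $c>0$ such that, for all large $n$, some nonempty $\mathcal G\subseteq\Omega_n$ has the following property. If $G\in\mathcal G$ and $|\tau(W)-\tau(G)|\le cn^{-3/4}$, then*

$$\mathbb P(\mathcal G)\ge\exp\big(-N\,I(W)+cn^{3/2}\big).$$

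### 3.1 Typical constrained graphs

The next statement is a finite form of Theorems 7 and 8 of Alvarado et al. (2022).

**Theorem 4** *Suppose $I(\Gamma)<\infty$ and $\epsilon\ge C/n$. Draw $G$ from $\mathbb P$ conditioned on $\tau(G)\in\Gamma^{+\epsilon}$. With probability at least $1-e^{-n}$, there is a graphon $W$ that satisfies (2) and $I(W)\le I(\Gamma)+C'/n$. The constant $C'$ depends only on $r,v,\mu$.*

*Proof* By Theorem 2, the conditioning event has probability at least $\exp(-NI(\Gamma)-Cn)$. Let $\mathcal G$ be the set of graphs for which no such $W$ exists. If $\mathcal G$ is nonempty, the graphon given by Theorem 1 has rate above $I(\Gamma)+C'/n$. Hence

$$\mathbb P(\mathcal G)\le\exp(-NI(\Gamma)-C'N/n+C\log^2n).$$

Divide, and take $C'$ large. □

## 4 Technical results and proofs

We may assume that $n$ is large, since bounded $n$ is covered by increasing $C$.

### 4.1 Regular laws

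Let $X$ have law $\nu$ with mean $m$, and put $\xi=X-m$. Write $m^E$ for the mean of $\nu(\cdot\mid E)$.

**Definition 3** Let $0<\theta\le1$ and $s=\theta n$. The law $\nu$ is *$\theta$-regular* if

- **(R1)** $\sum_e\operatorname{Hel}(m^E_e,m_e)\le (C_0/\theta)\log(n/\nu(E))$ whenever $\nu(E)>0$;
- **(R2)** $\|\xi\|_{\rm op}\le C_0s^{-1/2}$ almost surely.

Here $C_0$ is the constant produced in Lemma 3. Averaging (R1) over the values of a function $T$ of $X$, of entropy $H(T)$, gives

$$\mathbb E\sum_e\operatorname{Hel}\big(\mathrm{Law}(X_e\mid T),m_e\big)\le (C_0/\theta)\big(\log n+H(T)\big).\tag{3}$$

**Lemma 2** *Let $\nu$ be $\theta$-regular. Let $Z=\sum_ef_e(X_e)$, where $\mathbb Ef_e(X_e)=0$, $|f_e|\le b$ and $\sum_e\mathbb Ef_e(X_e)^2\le V$. Then $\mathbb EZ^2\lesssim V/\theta+b^2/\theta^2$.*

*Proof* By (A2) of the appendix, $|\mathbb E[Z\mid E]|\le2\sqrt{Vh}+bh$, where $h$ is the sum in (R1). Apply this to the two events $\{\pm Z>2\sqrt{V\lambda}+b\lambda\}$. If such an event has positive probability, then $h\ge\lambda$, so its probability is at most $ne^{-\theta\lambda/C_0}$. Integrate this tail bound. □

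### 4.2 A decomposition over scales

Let $J=\lceil2\log_2n\rceil$. For $0\le j\le J$ put

$$\theta_j=2^{j-J},\qquad u_0=1,\qquad u_{j+1}=(1-\theta_j)u_j,\qquad\omega_j=\theta_ju_j .$$

Then $u_{J+1}=0$ and $\sum_j\omega_j=1$. Also $u_j\ge1/4$ for $j\le J$.

**Lemma 3** *For every nonempty $\mathcal G$ there are $\theta_j$-regular laws $\nu_j$ on $\mathcal G$, with means $m_j$, and a graph $G\in\mathcal G$ with the following properties. Put*

$$B_j=\sum_{i<j}\omega_im_i,\qquad U_j=B_j+u_jm_j,\qquad W=B_{J+1},\qquad \sigma=\frac1N\sum_j\theta_j\mathrm{TC}(\nu_j).$$

*Then $\|U_j-W\|_{\rm op}\le C(\theta_jn)^{-1/2}$ and $\|G-W\|_{\rm op}\le Cn^{-1/2}$. Moreover,*

$$N\,I(W)\le-\log\mathbb P(\mathcal G)+C\log^2n-N\sigma/8,\tag{4}$$

$$\tau(G)-\tau(W)=\sum_j\sum_{F\ne\emptyset}\big(u_j^{|F|}-u_{j+1}^{|F|}\big)\,\mathbb E_{\nu_j}\tau_F(X-m_j;U_j)+\tilde O(1/n).\tag{5}$$

*Proof* The range of $\tau$ can be divided into $n^C$ cells of diameter at most $1/n$. Choose $\mathcal G_0\subseteq\mathcal G$ on which $\tau$ stays in one cell, with $\mathbb P(\mathcal G_0)\ge n^{-C}\mathbb P(\mathcal G)$. We construct decreasing sets $\mathcal G_j$.

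*Choice of a law.* Given $\mathcal G_j$ and $B_j$, put $\theta=\theta_j$ and $\kappa=\theta/2$. Let $\nu^*$, with mean $m^*$, minimize

$$\Phi_j(\nu)=\mathrm{KL}(\nu\|\mathbb P)+\kappa\,\mathrm{TC}(\nu)$$

over laws on $\mathcal G_j$. Call the minimum $\Phi_j^*$.

By (1), $\nu^*$ also minimizes $\mathrm{KL}(\nu\|\mathbb P)+\kappa\,\mathrm{KL}(\nu\|m^*)$. Up to an additive constant, this functional is $(1+\kappa)\mathrm{KL}(\nu\|Q)$, where $Q$ is the law on $\mathcal G_j$ proportional to $(\mathbb P\cdot(m^*)^\kappa)^{1/(1+\kappa)}$. Hence $\nu^*=Q$. Every $\nu\ll\nu^*$, with mean $m$, therefore satisfies

$$\Phi_j(\nu)+\kappa\,\mathrm{KL}(m\|m^*)=\Phi_j^*+(1+\kappa)\,\mathrm{KL}(\nu\|\nu^*).\tag{6}$$

Take $\nu=\nu^*(\cdot\mid E)$, with mean $m^{*E}$. Since $\Phi_j(\nu)\ge\Phi^*_j$, we get

$$\sum_e\operatorname{Hel}(m_e^{*E},m^*_e)\le(3/\theta)\log(1/\nu^*(E)).\tag{7}$$

*Regularity.* Fix a colour $a$, Euclidean unit vectors $f,g\in\mathbb R^n$, and $t>0$. Let $E=\{f^{\top}(X-m^*)(a)\,g\ge t\}$. If $\nu^*(E)>0$, the matrix $(m^{*E}-m^*)(a)$ has Frobenius norm at least $t$. So (7) gives $\nu^*(E)\le e^{-\theta t^2/24}$. A union bound over two $1/4$-nets, each of size at most $9^n$, shows that

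$$\|X-m^*\|_{\rm op}\le C(\theta n)^{-1/2}$$

with $\nu^*$-probability at least $1/2$.

Within this event and the support of $\nu^*$, choose $\mathcal G_{j+1}$ with $\nu^*(\mathcal G_{j+1})\ge n^{-C}$ on which $\tau(B_j+\omega_jm^*+u_{j+1}X)$ stays in one cell. Put $\nu_j=\nu^*(\cdot\mid\mathcal G_{j+1})$. Then (R1) follows from (7) and the triangle inequality for $\sqrt{\operatorname{Hel}}$. Property (R2) holds because $m_j$ is an average of graphs in $\mathcal G_{j+1}$.

Take any $G\in\mathcal G_{J+1}$. For $i\ge j$, the mean $m_i$ is also an average of graphs in $\mathcal G_{j+1}$. So (R2) gives both operator norm bounds in the statement.

*Entropy.* By (6), $\Phi_j(\nu_j)\le\Phi_j^*+C\log n$. Also

$$\mathrm{KL}(m_j\|\mathbb P)\le\Phi_j(\nu_j)-\mathrm{TC}(\nu_j),\qquad \Phi^*_{j+1}\le\Phi_j(\nu_j)+\tfrac12\theta_j\mathrm{TC}(\nu_j).$$

Therefore

$$\theta_j\mathrm{KL}(m_j\|\mathbb P)+(1-\theta_j)\Phi_{j+1}^*\le\Phi_j^*+C\log n-\tfrac12\theta_j\mathrm{TC}(\nu_j),$$

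where the second term is absent for $j=J$. Multiply by $u_j$ and sum over $j$. Testing $\Phi_0$ on $\mathbb P(\cdot\mid\mathcal G_0)$ gives $\Phi_0^*\le-\log\mathbb P(\mathcal G_0)+C$. Now (4) follows from (1) and the convexity of $I$.

*Statistics.* By (7), $\omega_j\|m_j-m^*\|_1\lesssim1/n$. Hence $\tau(B_j+u_jX)$ varies by $\tilde O(1/n)$ on $\mathcal G_j$, for every $j$. In the identity

$$\tau(G)-\tau(W)=\sum_j\big[\tau(B_j+u_jG)-\tau(B_{j+1}+u_{j+1}G)\big]$$

we may thus replace $G$ in the $j$th bracket by $X\sim\nu_j$ and take expectations. The two arguments become $U_j+u_j(X-m_j)$ and $U_j+u_{j+1}(X-m_j)$. Expanding gives (5). □

### 4.3 The size of the error terms

**Lemma 4** *Let $\nu$ be $\theta$-regular, let $U$ be a graphon on $[n]$, and put $e_F=\mathbb E\,\tau_F(\xi;U)$.*

(a) *If $|F|=1$, then $e_F=0$.*

(b) *If $|F|\ge2$, then $|e_F|\le C\sqrt{\mathrm{TC}(\nu)/(Ns)}+C/n$.*

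(c) *If $F$ covers at least four vertices and $s\ge1$, then $|e_F|\le Cs^{-3/4}$.*

*Proof* Part (a) holds because $\mathbb E\xi=0$. For the other parts fix $kl\in F$. Write $\tau_F(\xi;U)=\operatorname{avg}_{x,y}\xi_{xy}\otimes\Theta(x,y)$, where $\Theta$ is the integral of the other factors, rooted at $k,l$. Lemma 1 gives $\|\Theta\|_2\le Cs^{-1/2}$.

(b) Give the pairs of $[n]$ independent uniform times in $[0,1]$, and let $S$ be the set of pairs with time below $1/2$. Define $\hat\Theta$ from $\Theta$ by keeping only injective tuples and replacing each $\xi_e$ by $2\cdot1_{e\in S}\,\xi_e$.

Given $X$, the mean of $\hat\Theta(x,y)$ is $\Theta(x,y)+O(1/n)$ for $x\ne y$. Its variance is $O(1/n)$, because tuples sharing no non-root vertex contribute independently. Hence $\mathbb E\|\hat\Theta\|_2^2\le C/s$.

Given $S$, the value $\hat\Theta(x,y)$ depends only on $X_{S\setminus\{xy\}}$. Put $m^S_e=\mathrm{Law}(X_e\mid X_{S\setminus\{e\}})$. Then

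$$e_F=\mathbb E\operatorname{avg}_{x,y}(m^S_{xy}-m_{xy})\otimes\hat\Theta(x,y)+O(1/n).$$

By the chain rule, $\mathrm{TC}(\nu)$ is the sum over $e$ of the mutual information between $X_e$ and the colours of earlier pairs. With probability $1/2$, independently of $S\setminus\{e\}$, the pair $e$ has time above $1/2$, so all of $S$ precedes it. Thus

$$\mathrm{TC}(\nu)\ge\tfrac12\sum_e\mathbb E\,\mathrm{KL}(m_e^S\|m_e).$$

Pinsker's inequality and Cauchy–Schwarz give (b).

(c) Let $z_1,\dots,z_\ell$ be independent uniform vertices, where $\ell=\lceil\sqrt s\rceil+v$. Let $\hat\Theta$ now be the average of the integrand of $\Theta$ over injective assignments of the indices $1,\dots,\ell$ to the non-root positions. Given $X$, its mean is $\Theta$.

Expand $\mathbb E\|\hat\Theta\|_2^2$ coordinatewise over pairs of assignments. A fraction $O(\ell^{-2})$ of these share two or more indices. Any other pair contributes at most the product of the $L^2$ norms of two integrals, each rooted at $k,l$ and at most one further position. Since $F$ covers four vertices, Lemma 1 bounds both norms by $Cs^{-1/2}$. Hence $\mathbb E\|\hat\Theta\|_2^2\le C/s$.

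Given the $z_i$, the function $\hat\Theta$ is determined by the colours at these vertices. Those colours have entropy at most $\ell n\log q$. By (3), the conditional mean $m'$ given them satisfies $\mathbb E\|m'-m\|_2^2\le C\ell/s$. Conditioning as in (b), we get $|e_F|\le C\sqrt{\ell/s}\cdot s^{-1/2}$. □

The remaining sets $F$ are *cherries* (two adjacent pairs) and triangles. Let $\mathcal E_j$ be their total contribution to the $j$th term of (5).

### 4.4 Correlations within triples

Put

$$\alpha=n^{-1/3},\qquad M=2d+1,\qquad \gamma=\alpha/(32M).$$

In this subsection fix $j$ with $\theta_j\ge\alpha$, and drop the index $j$. Thus $s\ge n^{2/3}$. Let $Y$ have the product law $m$, and put $\eta=Y-m$. Colours of probability zero are ignored.

For distinct $x,y,z$, let $1+\rho_{x;yz}(a,b)$ be the density of $(X_{xy},X_{xz})$ with respect to $(Y_{xy},Y_{xz})$. Define $\rho_{xyz}(a,b,c)$ in the same way for $(X_{xy},X_{xz},X_{yz})$. Call $b$ *rare* if $m_{xz}(b)<1/n$.

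Replace each $\rho$ by zero wherever $|\rho|>\gamma$. Also replace $\rho_{x;yz}(a,b)$ by zero when $b$ is rare. Then centre each variable in turn under the law of $Y$. Call the results $\varphi_{x;yz}$ and $\psi_{xyz}$. They satisfy $|\varphi|\le4\gamma$ and $|\psi|\le8\gamma$.

For fixed $x,z,b$, define $\mathbb R^A$-valued functions of $y$ by

$$f(y;a)=m_{xy}(a)\varphi_{x;yz}(a,b),\qquad \Delta(y)=\mathrm{Law}(X_{xy}\mid X_{xz}=b)-m_{xy},\qquad R=\Delta-f.$$

All these functions are set to zero when $x,y,z$ are not distinct.

**Lemma 5**

(a) *For all $x,z,b$, we have $\operatorname{avg}_y\sum_am_{xy}(a)\varphi_{x;yz}(a,b)^2\lesssim1/s$. For all $z$, we have $\operatorname{avg}_{x,y}\mathbb E\,\psi_{xyz}(Y)^2\lesssim1/s$.*

(b) *We have*
$$\operatorname{avg}_{x,y,z}\big|\mathbb E[\xi_{xy}\otimes\xi_{xz}]-\mathbb E[\varphi_{x;yz}(Y)\,\eta_{xy}\otimes\eta_{xz}]\big|\lesssim\frac1{\alpha s}.$$
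*The same holds for the three pairs $xy,xz,yz$, with $\psi$ in place of $\varphi$.*

(c) *If $b$ is not rare, then $\operatorname{avg}_y|R|\lesssim1/(\alpha s)$ and $\operatorname{avg}_y(|f|^2+|R|^2)\lesssim1/s$.*

(d) *For all $x,a$ and all $w:[n]\to[-1,1]$,*
$$\operatorname{avg}_z\sum_{b\text{ not rare}}m_{xz}(b)\big(\operatorname{avg}_yw(y)\Delta(y;a)\big)^2\lesssim s^{-2}.$$

*Proof* If $b$ is not rare, (R1) gives

$$\operatorname{avg}_y\operatorname{Hel}\big(\mathrm{Law}(X_{xy}\mid X_{xz}=b),m_{xy}\big)\lesssim1/s.\tag{8}$$

For a triangle, the value of $\operatorname{Hel}$ between its laws under $X$ and $Y$ is at most

$$2\,\mathbb E\operatorname{Hel}\big(\mathrm{Law}(X_{xy}\mid X_{xz},X_{yz}),m_{xy}\big)+2\,\mathbb E\operatorname{Hel}\big(\mathrm{Law}(X_{yz}\mid X_{xz}),m_{yz}\big).$$

By convexity, the first term can only increase if we condition on all colours at $z$. Applying (3) to each term shows that the average over $x,y$ is $\tilde O(1/s)$, for every $z$.

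Now apply (A1) to these bounds. The retained parts have squared $L^2$ norm $\tilde O(1/s)$. The parts with $|\rho|>\gamma$ have $L^1$ norm $\tilde O(1/(\alpha s))$. For $\rho_{x;yz}$, both statements hold separately for each $x,z$ and each non-rare $b$. Rare colours contribute $O(1/n)$ in $L^1$.

Centring changes these bounds by constant factors, which proves (a). Centring does not affect integrals against the centred products of the $\eta$'s, which proves (b).

We have $\Delta(y;a)=m_{xy}(a)\rho_{x;yz}(a,b)$, and $\rho_{x;yz}$ is already centred in both variables. So $R$ is $m_{xy}$ times the centred discarded part. Together with (8) and (a), this proves (c).

For (d), put $Z=\operatorname{avg}_yw(y)\xi_{xy}(a)$. Lemma 2 gives $\mathbb EZ^2\lesssim1/s$. For $z\neq x$, let $g_z(b)=\mathbb E[Z\mid X_{xz}=b]$ if $b$ is not rare, and $g_z(b)=0$ otherwise. By (8), $|g_z|\lesssim s^{-1/2}$. Put $V=\sum_z\mathbb Eg_z(X_{xz})^2$. A second use of Lemma 2 gives

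$$V=\operatorname{Cov}\Big(Z,\sum_zg_z(X_{xz})\Big)\lesssim s^{-1/2}\big(\sqrt{V/\theta}+s^{-1/2}/\theta\big).$$

Hence $V/n\lesssim s^{-2}$. The inner average in (d) differs from $g_z(b)$ only by the term $y=z$, which is at most $1/n$. □

For $z\in[n]$, give each vertex $x$ a *label* $b$ with law $m_{xz}$. Write $u=u_j$ and $u'=u_{j+1}$, and put

$$c_2=\frac{u+u'}{2u}\le1,\qquad c_3=\frac{u^2+uu'+u'^2}{3u^2}\le1 .$$

On labelled vertices define a kernel $D_z$ and a *hub row* $H_z$:

$$D_z\big((x,b),(y,c);a\big)=\frac\omega\alpha\,m_{xy}(a)\big[c_2\varphi_{x;yz}(a,b)+c_2\varphi_{y;xz}(a,c)+c_3\psi_{xyz}(a,b,c)\big],$$

$$H_z(x,b)=B_j(z,x)+u\,\delta_b=U(z,x)+u(\delta_b-m_{xz}).$$

Here $\delta_b$ is the point mass at $b$, so $H_z(x,b)$ is a probability vector. Averaging $D_z$ over the label $c$ gives $(\omega c_2/\alpha)f(y)$. Averaging further over $b$ gives zero. Since $\theta s^{-1/2}/\alpha\le n^{-1/6}$, Lemma 5(a) yields

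$$\|D_z\|_2\lesssim n^{-1/6},\qquad\sup_{x,b}\ \operatorname{avg}_y|\mathbb E_cD_z|\lesssim n^{-1/6}.\tag{9}$$

We attach three vectors in $\mathbb R^d$ to $z$.

- For $h\in[v]$, put $H_z$ on the pairs containing $h$ and $W$ on the other pairs. Integrate over labelled vertices at the positions other than $h$. The sum over $h$ is $T_0(z)$.
- Replace one factor $W$ in this expression by $D_z$. The sum over $h$ and over the replaced pair is $T_1(z)$.
- $T_2(z)$ is the sum of $\tau_F(D_z;W)$ over cherries $F$.

**Lemma 6**

(a) $\operatorname{avg}_zT_0(z)=v\,\tau(W)+O(n^{-1/3})$.

(b) $\alpha\operatorname{avg}_zT_1(z)=\mathcal E_j+\tilde O(n^{-2/3})$.

(c) *$|T_2(z)|\lesssim n^{-2/3}$ for all but a fraction $n^{-1/6}$ of the vertices $z$.*

*Proof* (a) Averaging over labels turns $H_z$ into $U(z,\cdot)$. Now use Lemma 1 and $\|U-W\|_{\rm op}\le Cs^{-1/2}\le Cn^{-1/3}$.

(b) Consider the term with the hub at $h$ and $D_z$ on $kl$. Average over the labels outside $k,l$, which turns the corresponding hub factors into $U$. Then replace each $W$ by $U$. By Lemma 1 with roots $h,k,l$, this changes $\alpha\operatorname{avg}_zT_1$ by $\tilde O(\theta s^{-1/2}\cdot s^{-1/2})=\tilde O(1/n)$.

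Expand the hub factors on $hk$ and $hl$ as $U+u\eta$. Because $\varphi$ and $\psi$ are centred, only three terms survive:

- the cherry $\{kl,kh\}$, with coefficient $\omega uc_2$;
- the cherry $\{kl,lh\}$, with the same coefficient;
- the triangle on $h,k,l$, with coefficient $\omega u^2c_3$.

Each is the corresponding $e_F$, with the moment of $\xi$ replaced by its approximation in Lemma 5(b). That replacement costs $\tilde O(\theta/(\alpha s))=\tilde O(n^{-2/3})$.

In the sum over $(h,kl)$, each cherry occurs twice and each triangle three times. Since $\omega=u-u'$, we have $2\omega uc_2=u^2-u'^2$ and $3\omega u^2c_3=u^3-u'^3$. This proves (b).

(c) Average over the labels at the two leaves of a cherry. Its two factors become $(\omega c_2/\alpha)^2f\otimes f$. Rare labels at the centre contribute $O(1/n)$. For the other labels, write

$$f\otimes f=R\otimes R+\Delta\otimes f-R\otimes\Delta .$$

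By Lemma 5(c), the first term contributes $\tilde O\big((\theta/(\alpha^2s))^2\big)=\tilde O(n^{-2/3})$ for every $z$.

In each of the other two terms, integrate first over the leaf carrying $\Delta$. It is tested against a product of factors $W$ that does not depend on $z$ or $b$. By Cauchy–Schwarz and Lemma 5(c,d), the absolute contribution, averaged over $z$, is

$$\tilde O\big((\theta/\alpha)^2s^{-1}s^{-1/2}\big)=\tilde O(n^{-5/6}).$$

Markov's inequality completes the proof. □

### 4.5 Correcting the statistics

Let $\mathcal J=\{j:\theta_j\ge\alpha\}$.

**Lemma 7** *There is a graphon $W^*$ such that $\delta_\square(W^*,W)\lesssim n^{-1/6}$ and*

$$I(W^*)\le I(W)+\tilde O(n^{-1/3}),\qquad\tau(W^*)=\tau(W)+\sum_{j\in\mathcal J}\mathcal E_j+\tilde O(n^{-2/3}).$$

*Proof* *Construction.* At each scale $j\in\mathcal J$, set $D_z=0$ for the exceptional vertices of Lemma 6(c). Lemma 6(b) remains true, since $\alpha|T_1(z)|\lesssim n^{-1/2}$ for every $z$ by (9). By Carathéodory's theorem, $\operatorname{avg}_z(T_0(z),T_1(z))$ is a convex combination of its values at $M$ vertices $z_{ji}$. Call the weights $\lambda_{ji}$.

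An *ordinary point* is a uniform vertex $x$ together with labels $b_{ji},b'_{ji}$ for all $(j,i)$. Given $x$, these labels are independent, and $b_{ji},b'_{ji}$ have law $m_j(x,z_{ji})$. On ordinary points put $D=\sum_{j\in\mathcal J}D^{(j)}$, where

$$D^{(j)}=\sum_{i=1}^M\Big[D_{z_{ji}}\big((x,b_{ji}),(y,c_{ji})\big)-D_{z_{ji}}\big((x,b'_{ji}),(y,c'_{ji})\big)\Big].$$

The coordinates of $D^{(j)}$ sum to zero. The choice of $\gamma$ gives $|D^{(j)}(a)|\le\omega_jm_j(a)$. So $W+D$ is a graphon. There are $O(\log n)$ summands, so $D$ also satisfies (9).

For each $(j,i)$ add an atom of mass $\alpha\lambda_{ji}$. Give the ordinary points total mass $1-\beta$, where $\beta=\alpha|\mathcal J|$. Define $W^*$ to be

- $W+D$ between ordinary points;
- $H_{z_{ji}}(x,b_{ji})$ between the atom $(j,i)$ and an ordinary point;
- $\mu$ between atoms.

Then $\delta_\square(W^*,W)\le C(\beta+\|D\|_1)\lesssim n^{-1/6}$.

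*Rate.* The atoms cost $O(\beta)$. For fixed $x,y$, the mean of $D$ over the labels is zero. Hence $I(W+D)-I(W)=\mathbb E\,\mathrm{KL}(W+D\|W)$. By joint convexity, the $\chi^2$ bound on $\mathrm{KL}$, and Lemma 5(a), this is at most

$$\sum_{j\in\mathcal J}\mathbb E\sum_a\frac{D^{(j)}(a)^2}{\omega_jm_j(a)}\lesssim\frac1{\alpha^2n}=n^{-1/3}.$$

To compute $\tau(W^*)$, we sort $v$-tuples by their number of atoms. Tuples with two or more atoms contribute $O(\beta^2)=\tilde O(n^{-2/3})$.

*One atom.* Suppose the atom is $(j,i)$, and expand in $D$. The constant term is $T_0(z_{ji})$. In the linear term, every summand of $D$ averages to zero except the one using the labels $b_{ji}$. That one gives $T_1(z_{ji})$. Higher terms are $O(\|D\|_2^2)=\tilde O(n^{-1/3})$. By Lemma 6, these tuples contribute

$$v\beta\,\tau(W)+\sum_{j\in\mathcal J}\mathcal E_j+\tilde O(n^{-2/3}).$$

*No atom.* These tuples contribute $(1-\beta)^v\tau(W+D)$. It therefore suffices to show that $\tau_F(D;W)=\tilde O(n^{-2/3})$ for nonempty $F$, with the cherries taken together.

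Exchanging primed and unprimed labels preserves the measure and sends $D$ to $-D$. So terms with $|F|$ odd vanish. Terms in which $F$ has an isolated edge vanish on averaging over labels.

For a cherry, first average over the labels at the leaves. Distinct summands of $D$ then become centred functions of independent labels at the centre, so cross terms vanish. The cherries thus total $2\sum_{j,i}T_2(z_{ji})=\tilde O(n^{-2/3})$.

Finally, suppose $|F|\ge4$ and $F$ has no isolated edge. Let $\ell$ be its number of leaves, and let $F'$ be $F$ without its pendant edges. Average over the labels at the leaves, take absolute values, and integrate out the leaves using (9). This gives

$$|\tau_F(D;W)|\lesssim n^{-\ell/6}\int\prod_{kl\in F'}|D(x_k,x_l)| .$$

This suffices if $\ell\ge4$. Otherwise, $F'$ contains a subgraph with $4-\ell$ edges and maximum degree at most two:

- If $\ell\ge2$, any $4-\ell$ edges will do.
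- If $\ell=1$, then $F'$ has at most one leaf, so it contains a cycle. Take three edges of that cycle.
- If $\ell=0$ and there is a cycle of length at least four, take four of its edges.
- If $\ell=0$ and all cycles are triangles, then $F$ has two triangles sharing at most one vertex. Delete one edge from each, at the common vertex if there is one.

Such a subgraph is a disjoint union of paths and cycles, so its integral is at most $\|D\|_2^{4-\ell}$. The other factors are bounded. Hence $|\tau_F(D;W)|\lesssim n^{-4/6}$. □

### 4.6 Proof of Theorem 1

Take $G,W,\sigma$ from Lemma 3. The coefficients at scale $j$ in (5) are $O(\theta_j)$. By Lemma 4(a,b), the $j$th term of (5) is at most

$$C\sqrt{\frac{\theta_j\mathrm{TC}(\nu_j)}{Nn}}+\frac Cn .\tag{10}$$

Fix $L=C(\log n)^C$ such that Lemma 7 gives $I(W^*)\le I(W)+Ln^{-1/3}$.

If $\sigma\le8Ln^{-1/3}$, then (10) is $\tilde O(n^{-2/3})$ for every $j$. By (4) and (5), the graphon $W$ has all the required properties.

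If $\sigma>8Ln^{-1/3}$, we use $W^*$. The last term of (4) pays for the increase in rate. For $j\notin\mathcal J$, the bound (10) is $O(n^{-2/3})$ because $\mathrm{TC}(\nu_j)\le N\log q$. For $j\in\mathcal J$, Lemma 4(a,c) shows that the $j$th term of (5) is $\mathcal E_j+O(n^{-3/4})$. Lemma 7 now gives $\tau(G)-\tau(W^*)=\tilde O(n^{-2/3})$. It also gives $\delta_\square(W^*,G)\lesssim n^{-1/6}$, since $\|G-W\|_{\rm op}\le Cn^{-1/2}$. □

### 4.7 Proof of Theorem 2

We first choose $n$ points that represent $W$ accurately. Consider the bounded function

$$\Big(\bigotimes_{kl\in K}W(x_k,x_l),\ \mathrm{KL}(W(x_1,x_2)\|\mu)\Big)\in\mathbb R^{d+1}.$$

For laws $\lambda_1,\dots,\lambda_n$ on $\mathcal X$, let $\Xi$ be its integral against $\lambda_{i_1}\otimes\dots\otimes\lambda_{i_v}$, averaged over injective tuples of indices. Start with every $\lambda_i$ equal to the law of $\mathcal X$, so that $\Xi=(\tau(W),I(W))$.

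Select $d+2$ of the laws that are not point masses. For a selected $i$, let $g_i(y)$ be the change in $\Xi$ when $\lambda_i$ alone is replaced by $\delta_y$. Since $\int g_i\,d\lambda_i=0$, the origin lies in the convex hull of the range of each $g_i$. The Shapley–Folkman lemma gives laws $\lambda_i'$, at least one of them a point mass, with $\sum_i\int g_i\,d\lambda'_i=0$.

Make these replacements simultaneously. The change in $\Xi$ differs from that zero sum only through tuples containing two selected indices. It is therefore $O(n^{-2})$. After at most $n$ steps, at most $d+1$ laws are not point masses. Replace those by arbitrary point masses. We obtain points $x_1,\dots,x_n$, and the total change in $\Xi$ is $O(1/n)$.

Let $\pi=\bigotimes_{i<j}W(x_i,x_j)$. Under $\pi$, the vector $\tau(G)$ has mean $\tau(W)+O(1/n)$. Its variance is $O(n^{-2})$, since one colour changes it by $O(n^{-2})$. The variable $\log(\pi(G)/\mathbb P(G))$ has mean $NI(W)+O(n)$ and variance $O(n^2)$. By Chebyshev's inequality, with $\pi$-probability at least $1/2$,

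$$|\tau(G)-\tau(W)|\le C/n\qquad\text{and}\qquad\mathbb P(G)\ge\pi(G)e^{-NI(W)-Cn}.$$

Summing over these graphs proves the theorem. □

### 4.8 Proof of Theorem 3

Write the two colours as $\pm1$. For a graphon $W$, let $w(x,y)$ be the mean of $W(x,y)$, and put

$$t(W)=\int w(x,y)w(y,z)w(x,z)\,dx\,dy\,dz.$$

This is a $1$-Lipschitz function of $\tau(W)$. We have $t(W)\le\|w\|_2^3$, and Pinsker's inequality gives $I(W)\ge\frac12\|w\|_2^2$. So $I(W)\ge\frac12t(W)^{2/3}$ when $t(W)\ge0$.

Let $S$ be a set of $\lfloor n/2\rfloor$ vertices, and let $\epsilon=an^{-1/4}$ for a small constant $a>0$. Define a law $Q$ as follows. Pairs meeting $S$ are independent and uniform. Given those, the other pairs $xy$ are independent with mean $\epsilon\operatorname{sign}(g_{xy})$, where $g_{xy}=\sum_{z\in S}G_{xz}G_{yz}$.

Triangles with two or three vertices in $S$ have mean zero. Since $\mathbb E|g_{xy}|$ has order $\sqrt n$, those with one vertex in $S$ contribute at least $c_1\epsilon n^{-1/2}$ to $\mathbb E_Qt(G)$, for an absolute constant $c_1>0$. The remaining triangles contribute at least $-\epsilon^3$.

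Take $a^2\le c_1/2$ and put $t_0=c_1an^{-3/4}/4$. Then $\mathbb E_Qt(G)\ge2t_0$. As $t\le1$, the set $\mathcal G=\{t(G)\ge t_0\}$ has $Q(\mathcal G)\ge t_0$.

We have $\log(dQ/d\mathbb P)\le\epsilon\sum G_{xy}\operatorname{sign}(g_{xy})$. By Hoeffding's inequality, this exceeds $2\epsilon^2N$ with $Q$-probability at most $e^{-\epsilon^2N/2}\le t_0/2$. Hence

$$\mathbb P(\mathcal G)\ge\tfrac12t_0\exp(-2a^2Nn^{-1/2}).$$

If $|\tau(W)-\tau(G)|\le t_0/2$ for some $G\in\mathcal G$, then

$$I(W)\ge\tfrac12(c_1a/8)^{2/3}n^{-1/2}.$$

For small $a$ this is at least $4a^2n^{-1/2}$, which proves the theorem. □

## 5 Markov logic networks with arbitrary weights

Let $\chi_1,\dots,\chi_k$ be constant-free, quantifier-free formulas in at most $v$ variables, over $r$ symmetric irreflexive relations. Let $Q(\chi,G)$ be the fraction of true groundings of $\chi$ in $G$. Up to $O(1/n)$, it is a sum of coordinates of $\tau(G)$. The same sum defines $Q(\chi,W)$ for a graphon.

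Take $\mu$ uniform, so that $\log q-I(W)$ is the entropy of $W$. Put

$$Z_n=\sum_{G\in\Omega_n}\exp\Big(N\sum_iw_iQ(\chi_i,G)\Big),\qquad\Psi=\sup_W\Big\{\sum_iw_iQ(\chi_i,W)+\log q-I(W)\Big\}.$$

**Corollary 1** *For all weights $w$, which may depend on $n$,*

$$-C(1+|w|)\,n\ \le\ \log Z_n-N\Psi\ \le\ C|w|\,n^{4/3}(\log n)^C+C\log^2n .$$

*Proof* The lower bound follows from Theorem 2. For the upper bound, divide $\Omega_n$ into $n^C$ classes on which $\tau$ varies by at most $1/n$. Apply Theorem 1 to each class. Its contribution to $Z_n$ is at most $\exp(N\Psi+C|w|N\delta_n+C\log^2n)$. □

The corresponding bound from Theorem 2.6 of Augeri (2021) is $O(|w|n^{3/2})$.

## 6 Related work

### 6.1 Limit theorems

Graphons with values in probability vectors go back to Lovász and Szegedy (2010). Dionigi and Zucal (2025) proved the large deviation principle for them, and Bhattacharya et al. (2026) applied it to coloured exponential random graphs. Alvarado, Ramon and Wang (2026) study the structure of the entropy maximizers. Our proofs use no information about that structure.

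### 6.2 Bounds at finite size

Nonasymptotic bounds were developed by Chatterjee and Dembo (2016), Eldan (2018), Austin (2019), and Cook, Dembo and Pham (2024), among others. Much of this work also covers sparse graphs, which we do not treat.

The closest result is Theorem 2.12 of Augeri (2021). It shifts the threshold of a tail event by a constant multiple of the Rademacher width of the set of gradients, at a logarithmic cost in the exponent. For $N$ times a subgraph density, the gradients lie in a bounded multiple of the convex hull of signed cut matrices. The width is then $O(n^{3/2})$, and it has this order already for triangles. This gives the window $n^{-1/2}$ that Theorem 1 improves.

### 6.3 Origins of the methods

Lemma 3 is in the spirit of the measure decompositions of Austin (2019), Eldan (2020), and El Alaoui and Montanari (2022). Conditioning on random coordinates, as in Lemma 4, is the idea behind correlation rounding (Raghavendra & Tan, 2012; Jain et al., 2019). Kozma and Samotij (2023) used it for lower tails.

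Small sets of special vertices occur as optimizers in Lubetzky and Zhao (2017) and Kenyon et al. (2018). Here they serve to reproduce a prescribed vector of correlations.

The scale $n^{-3/4}$ is known as a transition point for moderate deviations of triangle counts (Neeman et al., 2023). Theorem 3 restates that phenomenon as a limit on the window, with a direct proof.

## 7 Conclusions

The entropy problem over multi-relational graphons bounds the probability of any constraint on $n$ vertices, once the constraint is relaxed by $n^{-2/3}(\log n)^{O(1)}$. The best possible exponent lies between $2/3$ and $3/4$, and finding it remains open. Lemma 4 shows that terms covering four or more vertices already meet the exponent $3/4$, so the gap concerns only cherries and triangles. Our argument is limited to binary relations. Higher arities would need a replacement for the path and cycle estimate in Lemma 7.

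## Appendix

**Hellinger distance.** The function $\operatorname{Hel}$ is jointly convex, its square root is a metric, and $\frac14|p'-p|^2\le\operatorname{Hel}(p',p)\le\mathrm{KL}(p'\|p)$. Write $h=\operatorname{Hel}(p',p)$. If $p'=(1+\rho)p$ and $0<\gamma\le1$, then

$$\sum p\,\rho^2\,1_{|\rho|\le\gamma}\le6h,\qquad\sum p\,|\rho|\,1_{|\rho|>\gamma}\le6h/\gamma.\tag{A1}$$

Both follow from $\min(\rho^2,|\rho|)\le6(\sqrt{1+\rho}-1)^2$. If $|f|\le b$, then

$$\Big|\sum(p'-p)f\Big|\le2\Big(h\sum pf^2\Big)^{1/2}+bh,\tag{A2}$$

because $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$.

**Convex hulls.** By Carathéodory's theorem, a point in the convex hull of $S\subseteq\mathbb R^k$ is a convex combination of $k+1$ points of $S$. By the Shapley–Folkman lemma (Starr, 1969), a point of $\sum_i\operatorname{conv}S_i\subseteq\mathbb R^k$ can be written as $\sum_iy_i$ with $y_i\in\operatorname{conv}S_i$ for all $i$, and $y_i\in S_i$ for all but at most $k$ indices.
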